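# On the Cost of Case-Based Learning with a Fixed Similarity Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based learner describes its target by a similarity measure and a selection of the examples it has seen. Globig, Jantke, Lange, and Sakakibara showed that the measure need not be learned: every indexable class of languages is learnable in the limit with a single measure chosen in advance. Their learner encodes its hypothesis in its choice of cases. This suggests that a sufficiently contrived measure might make case-based learning as economical as any other kind of learning.

We prove that no measure does so, even for the simplest targets. For every similarity measure on $\{0,1\}^n$ there is a sample, labeled by a single attribute, that no selection of $2^{n^{1/4-o(1)}}$ of its cases classifies correctly. The measure may be asymmetric and may be designed for the target class. It follows that learning one of $n$ languages costs $2^{n^{\Theta(1)}}$ prediction errors in the worst case under the best fixed measure, whereas $1+\log n$ errors suffice if the measure is learned. Finally, we apply this result to containment decision lists, where the cost of a fixed measure is doubly exponential in the size of the list.

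# 1 Introduction

A case-based system keeps its knowledge in a case base and in a similarity measure. It classifies a new object by retrieving the most similar stored case. Learning may affect either constituent, but the classical algorithms fix the measure and only select cases. Hart's condensed nearest neighbor rule [Har68] and the instance-based learner IB2 [AKA91] are of this kind.

A basic question is how such learners compare with learners that construct explicit rules (cf. [WG94], e.g.). For identification in the limit, Globig, Jantke, Lange, and Sakakibara [GJLS97] showed that nothing is lost. Every indexable class can be learned by tuning the measure alone. It can equally be learned by selecting cases alone, and two cases are then enough. The measure behind the second result is artificial, since it reads a stored case as the index of a language. The same authors showed that a natural measure for containment decision lists fails in one of their models. Their results point to a tradeoff in which natural measures are weak and measures that admit coding tricks are powerful.

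Those results do not bound what happens before the learner converges, and it may have to wait a long time for the one string that encodes its hypothesis. We therefore ask whether some fixed measure, however artificial, lets a learner manage with the cases it happens to receive. The obvious test is a target that depends on one of $n$ Boolean attributes. A rule learner finds this attribute after at most $\log n$ errors (cf. [BF72] and [Lit88]).

Irrelevant attributes have long been known to harm particular nearest neighbor learners. Langley and Iba [LI93] gave an average-case analysis for attribute matching. Griffiths and Bridge studied learners with a fixed measure [GB95] and learners that adjust attribute weights [GB97]. For the Hamming distance, exponential lower bounds on the number of cases are known for explicit functions (cf. [HLT22], [DPR24], and [Ant26]). None of these bounds excludes a better measure, and other notions of similarity do yield small case bases for several Boolean classes (cf. [GL96] and [Sat98]). Bounds on condensing in terms of margin and doubling dimension [GKN14] likewise refer to a given metric.

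In the present paper we prove a lower bound that holds for *all* similarity measures. For every measure on $\{0,1\}^n$ there is a sample, labeled by one attribute, that has no consistent subset of size $2^{n^{1/4-o(1)}}$. Neither symmetry nor the triangle inequality is assumed, and whoever selects the cases may know the target and have unlimited time. To our knowledge, no superpolynomial bound of this generality was known for single attributes, or for the standard Boolean classes that contain them. The obstacle is not representability. Under the Hamming distance, the zero vector and the $i$-th unit vector represent the $i$-th attribute on the whole cube.

There are only $n$ targets, so the usual count of targets against small case bases says nothing. Instead we build a sample in which selecting any case forces the selection of further cases. For the Hamming distance, forcing along the edges of the cube appears in [HLT22] and in [Ant26, Proposition 4.1]. An arbitrary measure offers no such geometry. We derive one from the assumption that small consistent subsets always exist, and we then embed a large forcing structure in it. The combinatorial tools are classical (cf. [ES35], [Tur41], and [KST54]).

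Finally, we return to containment decision lists, the test domain of [GJLS97]. Lists with a single pattern of length at most $s$ can be learned with $s+2$ errors if the measure may change. With the best fixed measure they require $2^{2^{\Theta(s)}}$ errors.

Section 2 fixes the definitions, and Section 3 supplies two simple upper bounds for comparison. The main theorem is proved in Section 4. Section 5 draws its consequences for learning, Section 6 treats containment decision lists, and Section 7 discusses what remains open.

# 2 Preliminaries

Logarithms are to base 2, and $\varepsilon$ denotes the empty string. A **similarity measure** on a set $D$ is a function $\sigma:D\times D\to[0,\infty)$. We read $\sigma(x,z)$ as the similarity of the case $x$ to the query $z$. The measures in our upper bounds are computable and take rational values in $[0,1]$, as required in [GJLS97]. The lower bounds need no such restriction.

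We use the standard semantics of [GJLS97].

**Definition 1.** *A **case base** $CB$ is a finite set of elements of $D$, each labeled positive or negative. The pair $(CB,\sigma)$ **accepts** $z$ iff some positive case $x$ satisfies $\sigma(x,z)>0$ and $\sigma(x,z)>\sigma(y,z)$ for all negative cases $y$. The set of accepted elements is denoted by $L(CB,\sigma)$.*

The cases maximizing $\sigma(\cdot,z)$ are the **nearest cases** of $z$. Thus a non-empty case base accepts $z$ iff this maximum is greater than $0$ and all nearest cases are positive. On a finite domain, the usual nearest neighbor rule, with any distance and with ties broken by a fixed order, is the special case in which each $\sigma(\cdot,z)$ is positive and injective.

We say that $z$ and $z'$ **order $U$ alike** if $\sigma(a,z)-\sigma(b,z)$ and $\sigma(a,z')-\sigma(b,z')$ have the same sign for all $a,b\in U$. Throughout, a sign is one of $-$, $0$, $+$.

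A class of non-empty languages is **indexable** if it has an enumeration $(L_j)_{j\ge 0}$ with uniformly decidable membership. An **informant** for $L\subseteq\Sigma^*$ is a sequence $(s_0,d_0),(s_1,d_1),\dots$ in which every string occurs and $d_x=1$ iff $s_x\in L$.

**Definition 2.** *A **case-based learner** (abbr. CBL) with respect to a class $\mathcal S$ of similarity measures is an algorithm that, after reading $(s_0,d_0),\dots,(s_x,d_x)$, outputs a measure $\sigma_x\in\mathcal S$ and a case base $CB_x$ consisting of some of these examples. It **learns** $L$ iff, on every informant for $L$, its outputs converge to a pair $(CB,\sigma)$ with $L(CB,\sigma)=L$. It makes a **prediction error** whenever $(CB_x,\sigma_x)$ misclassifies $s_{x+1}$.*

This is Definition 4 of [GJLS97], together with a customary measure of cost (cf. [Lit88] and [Pit89]). A CBL may delete cases and may recall any earlier example.

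**Definition 3.** *Languages $L_1,\dots,L_n$ are **independent** iff for every $z\in\{0,1\}^n$ there is a string $s(z)$ such that, for all $i$, $s(z)\in L_i$ iff $z_i=1$.*

The largest number of independent languages in a class is its dual VC dimension.

The following proposition collects the combinatorial facts we need. Parts (a) and (b) come from Turán's theorem [Tur41]. Part (c) is the counting argument of Kővári, Sós, and Turán [KST54], and part (d) comes from the theorem of Erdős and Szekeres [ES35].

**Proposition 1.** *In (a) and (b), consider a loopless digraph on a finite set $Z$ in which every $m$ vertices span an arc.*

*(a) Every $A\subseteq Z$ with $|A|\ge 2m$ spans at least $|A|^2/(4m)$ arcs.*

*(b) If $|Z|\ge 4m$, then at least half of the vertices have at least $|Z|/(8m)$ successors.*

*(c) In a list of at least $2r/\delta$ subsets of a finite set $\Omega$, each of density at least $\delta$, some $r$ have an intersection of density at least $(\delta/2)^r$.*

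*(d) A real sequence of length $\ell$ has a weakly monotone subsequence of length at least $\ell^{1/2}$. It also has a subsequence of length at least $\ell^{1/3}$ that is constant or strictly monotone.*

*Proof.* Turán's theorem gives at least $|A|(|A|/m-1)/2$ arcs in $A$, which proves (a). If (b) failed, we could apply (a) to the vertices with too few successors and obtain a contradiction.

For (c), let the list have $a$ members. By convexity, the average density of an $r$-fold intersection is at least $\binom{\delta a}{r}/\binom ar\ge(\delta/2)^r$.

The first assertion of (d) is the Erdős–Szekeres theorem. For the second, either some value occurs at least $\ell^{1/3}$ times, or there are at least $\ell^{2/3}$ distinct values and the first assertion applies to them. $\square$

# 3 Upper Bounds for Case-Based Learning

We begin with two benchmarks, both obtained from known ideas. The first combines the halving algorithm (cf. [BF72] and [Lit88]) with the construction in Theorem 4 of [GJLS97].

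**Theorem 1.** *Every class of $n$ non-empty recursive languages is learnable, with respect to a finite class of similarity measures, by a CBL that stores one case and makes at most $1+\log n$ prediction errors.*

*Proof.* The learner outputs the empty case base until the first positive example arrives, which costs at most one error. It stores this example. From then on, let $H$ be the majority vote of the languages that agree with all data seen. The learner uses the measure that equals $1$ on $H\times H$ and $0$ elsewhere. The stored case belongs to $H$, so the hypothesis represents $H$. Every further error eliminates at least half of the remaining languages, and eventually only the target remains. $\square$

The second benchmark uses a fixed measure. It is the usual packing argument for condensing (cf. [GKN14], e.g.), applied to a suitable ultrametric.

**Theorem 2.** *Let $(L_j)_{j\ge0}$ be an indexable class. There are a symmetric similarity measure $\sigma$ and a CBL that learns the class with respect to $\{\sigma\}$ and, on every informant for $L_j$, stores at most $2^{j+1}+j$ cases and makes at most that many prediction errors.*

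*Proof.* Let $(w_j)_{j\ge0}$ enumerate $\Sigma^*$ effectively, and set $K_{2j}=L_j$ and $K_{2j+1}=\{w_j\}$. Put $\sigma(u,u)=1$. For $u\ne v$, put $\sigma(u,v)=1-2^{-d-1}$, where $d$ is the least index such that $K_d$ separates $u$ from $v$. After each example, the learner adds misclassified examples to its case base, one at a time, until all data seen are classified correctly. This is Hart's rule.

The sets $K_0,\dots,K_{2j}$ divide $\Sigma^*$ into at most $2^{j+1}+j$ cells, and $L_j$ is a union of cells. A string is strictly more similar to the members of its own cell than to all other strings. Hence, once a cell contains a case, all its members are classified correctly. So at most one case per cell is added. Every prediction error causes an addition, and the final hypothesis agrees with the whole informant. $\square$

For $n$ languages these bounds are $1+\log n$ and roughly $2^n$. The measure in Theorem 2 makes no use of coding, so one might expect a much better bound to be possible. We show next that exponential growth in a power of $n$ is unavoidable.

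# 4 Case-Based Representability of Samples

Elements of $\{0,1\}^n$ are called words.

**Definition 4.** *Let $\sigma$ be a similarity measure on $\{0,1\}^n$, let $1\le i\le n$, and let $F\subseteq S\subseteq\{0,1\}^n$. Regard $F$ as a case base in which $x$ is positive iff $x_i=1$. Then $F$ is **$i$-consistent** for $S$ iff it accepts exactly those $z\in S$ with $z_i=1$.*

Set
$$f(n)=2^{\lfloor n^{1/4}/\log^9 n\rfloor}.$$

**Theorem 3.** *There is an $n_0$ such that the following holds for all $n\ge n_0$. For every similarity measure $\sigma$ on $\{0,1\}^n$ there are a position $i$ and a set $S\subseteq\{0,1\}^n$ such that no subset of $S$ with at most $f(n)$ elements is $i$-consistent for $S$.*

The proof occupies the rest of this section. It rests on one observation. If two words have different labels but would have the same nearest cases when neither is selected, then one of them must be selected. We arrange many such pairs along a binary tree so that their selections force one another.

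The measure may treat each position in a special way. We therefore build the tree before choosing $i$, with a small set of candidate words, called a slot, in place of each pair. For a given $i$, some slots fail to supply a pair, and we discard the subtrees rooted at their nodes. The tree is designed so that this does not harm the remaining slots.

From now on $n$ is sufficiently large, and
$$h=\log f(n),\quad k=2^h,\quad \kappa=305k^2,\quad t=6\lceil\log n\rceil,\quad R=c_0t,\quad \gamma=\frac1{h\log^{30}n}.$$
Here $c_0$ is an absolute integer constant, fixed in the proof of Lemma 9. All constants hidden in $O(\cdot)$ are absolute. Note that $2^{O(R^2)}\le k$ and
$$\gamma n\ge h^3\log^6n. \tag{1}$$

The following lemma is all that we use about the cube.

**Lemma 4.** *There is a set $W$ of $\lfloor2^{\gamma n/4}\rfloor$ words such that*

*(W1) any three distinct words of $W$ show each of the eight bit patterns in at least $n/16$ positions, and*

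*(W2) any $t$ distinct words of $W$ all agree in at most $\gamma n$ positions.*

*Proof.* Choose the words independently and uniformly. By Chernoff's bound, (W1) fails with probability at most $8\cdot2^{3\gamma n/4}e^{-n/64}=o(1)$. If it holds, the chosen words are distinct. Let $g=\lceil\gamma n\rceil$. Any $t$ given words all agree in at least $g$ positions with probability at most
$$\binom ng2^{(1-t)g}\le(2e\,2^{-t}/\gamma)^g\le2^{-t\gamma n/2}.$$
There are at most $2^{t\gamma n/4}$ choices of $t$ words, so (W2) also fails with probability $o(1)$. $\square$

Fix $W$ and $\sigma$. For a contradiction, we assume in the remainder of this section:

**(H)** For every $i$, every $S\subseteq W$ has an $i$-consistent subset with at most $k$ elements.

Write $x\to_q z$ if $x\ne z$ and $\sigma(x,z)>\sigma(q,z)$. Our first step shows that these digraphs have no large independent sets.

**Lemma 5.** *Let $q\in W$ and $Z\subseteq W\setminus\{q\}$ with $|Z|\ge\kappa$. Then $x\to_qz$ for some $x,z\in Z$.*

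*Proof.* Suppose that $\sigma(x,z)\le\sigma(q,z)$ for all distinct $x,z\in Z$. We repeatedly use the following consequence of (W1), obtained by averaging over the positions. One can choose $i$ so that up to two given words receive prescribed labels, while at least one sixteenth of a given set of other words receives a prescribed label. In each application, $F$ denotes the consistent subset provided by (H).

Split $Z$ into
$$Z_0=\{z\in Z\mid\sigma(q,z)=0\},\quad Z_1=\{z\in Z\setminus Z_0\mid\sigma(z,q)>0\},\quad Z_2=Z\setminus(Z_0\cup Z_1).$$

Distinct words of $Z_0$ have similarity $0$ to each other. In a sample of positive words from $Z_0$, every word must therefore be selected. Hence $|Z_0|\le16k$.

If $Z_1\ne\emptyset$, take a sample consisting of $q$, labeled negative, and at least $|Z_1|/16$ positive words of $Z_1$. Some positive word is selected, and its similarity to $q$ is greater than $0$. So $q\in F$. Now a positive word can be accepted only if it is itself selected. Hence $|Z_1|\le16k$.

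**Claim.** For each $p\in Z_2$, at most $16k$ words $z\in Z_2\setminus\{p\}$ satisfy $\sigma(p,z)=\sigma(q,z)$.

Take a sample consisting of $q$, labeled positive, $p$, labeled negative, and at least one sixteenth of these words $z$, all positive. Since $\sigma(z,q)=0$ on $Z_2$, accepting $q$ requires $q\in F$. Since $\sigma(q,p)>0$, rejecting $p$ requires $p\in F$. Accepting one of the words $z$ now requires a case $x$ with $\sigma(x,z)>\sigma(p,z)=\sigma(q,z)$, and only $x=z$ is possible. The claim follows.

Finally, take a sample consisting of $q$, labeled positive, and at least $|Z_2|/16$ negative words of $Z_2$. Then $q\in F$. Each unselected negative word $z$ needs a selected negative word $p$ with $\sigma(p,z)\ge\sigma(q,z)$, and by our supposition equality holds. By the claim, the sample has at most $k+16k^2$ negative words. So $|Z_2|\le272k^2$, and $|Z|\le304k^2<\kappa$, a contradiction. $\square$

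Lemma 5 lets us protect a large set of words from interference by other words.

**Lemma 6.** *Let $0<\eta<1$ and $\tau=\eta/(16\kappa)$. Let $\Pi\subseteq W$ with $|\Pi|\ge1/\tau$, and let $A,A'\subseteq W\setminus\Pi$ be non-empty. Then there are $q\in\Pi$ and $Z\subseteq\Pi\setminus\{q\}$ with $|Z|\ge\tau|\Pi|/2$ such that, for every $z\in Z$, the inequality $\sigma(y,z)\ge\sigma(q,z)$ holds for fewer than $\eta|A|$ words $y\in A$ and for fewer than $\eta|A'|$ words $y\in A'$.*

*Proof.* For $z\in\Pi$, let $\theta(z)$ be the $\lceil\tau|\Pi|\rceil$-th largest of the values $\sigma(x,z)$ with $x\in\Pi\setminus\{z\}$, counted with multiplicity. For $y\in W\setminus\Pi$, let $T_y=\{z\in\Pi\mid\sigma(y,z)\ge\theta(z)\}$.

Each $z\in T_y$ has fewer than $\tau|\Pi|$ predecessors in $\Pi$ under $\to_y$. By Lemma 5 and Proposition 1(a),
$$|T_y|\le\max\{2\kappa,\,4\kappa\tau|\Pi|\}=\eta|\Pi|/4.$$
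Therefore at most a quarter of the words of $\Pi$ lie in $T_y$ for $\eta|A|$ or more words $y\in A$. The same holds for $A'$. Call the remaining words, at least half of $\Pi$, clean.

Every clean $z$ has at least $\tau|\Pi|$ words $x\in\Pi\setminus\{z\}$ with $\sigma(x,z)\ge\theta(z)$. By averaging, some $q\in\Pi$ is such a word for at least $\tau|\Pi|/2$ clean words. Let $Z$ consist of these. $\square$

Interference between neighboring parts of the tree cannot be excluded, and indeed we need it. We control it by placing a few words in front of each subtree.

**Definition 5.** *A set $A$ **shields** a set $B$ from a set $Z$ iff either $\sigma(a,z)>\sigma(b,z)$ for all $(a,b,z)\in A\times B\times Z$, or $\sigma(a,z)=\sigma(b,z)$ for all $(a,b,z)\in A\times B\times Z$.*

**Lemma 7.** *Let $|\Pi|\ge3^{16}$, and let at most four sets $Z_j$ be given, each with at most $R$ words. There are disjoint sets $\Pi^-,\Pi^\circ,\Pi^+\subseteq\Pi$, each of size at least $2^{-O(R)}|\Pi|$, and subsets $Z_j'\subseteq Z_j$ such that, for every $j$, either $\Pi^-$ or $\Pi^+$ shields $\Pi^\circ$ from $Z_j'$. Each $Z_j'$ contains at least an absolute constant fraction of $Z_j$.*

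*Proof.* Divide $\Pi$ into $3^{16}$ cells of nearly equal size. Consider one word $z$ and two cells $A,B$. We can keep at least a third of each cell so that the sign of $\sigma(a,z)-\sigma(b,z)$ becomes constant on $A\times B$.

To see this, let $\mu$ be a median of $\sigma(\cdot,z)$ on $A$. Keep the largest of the three parts of $B$ on which $\sigma(\cdot,z)$ is above, below, or equal to $\mu$. In the first case, keep the part of $A$ with values at most $\mu$. In the second, keep the part with values at least $\mu$. In the third, keep the largest of the three corresponding parts of $A$.

Do this for all $z\in\bigcup_jZ_j$ and all pairs of cells. Each cell shrinks by a factor $2^{O(R)}$, and every $z$ now induces a weak order on the cells. Let $Z_j'$ consist of the words of $Z_j$ that induce the most frequent weak order.

Four applications of Proposition 1(d) leave three cells whose sequence is weakly monotone in each of the chosen weak orders. Call them $\Pi^-,\Pi^\circ,\Pi^+$. In each of these orders, one of the two outer cells is above the middle cell or tied with it. $\square$

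We now describe the tree. Its **nodes** are the binary strings $v$ of length at most $h$, with root $\varepsilon$ and children $v0,v1$. Each node $v$ has three **slots** $E_v,X_v,Y_v\subseteq W$. Let $G_v$ be the union of the slots of $v$ and of all its descendants. Let $B_v$ be the union of the slots of its proper descendants.

Two distinct slots are **adjacent** if their nodes are equal, siblings, or parent and child. A slot is adjacent to at most 14 others.

The slots are created one after another. When a slot is created, let $P$ be the union of the existing slots at distance at most two from it in the adjacency graph. The **profile** of a word $b$ consists of the signs of
$$\sigma(a,b)-\sigma(a',b)\quad\text{and}\quad\sigma(b,a)-\sigma(a',a)\qquad(a,a'\in P).$$
The new slot is **uniform** if all its words have the same profile. As $|P|=O(R)$, there are at most $2^{O(R^2)}\le k$ profiles. Uniformity is preserved when slots shrink.

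**Lemma 8.** *There are words $q_v\in W$ and pairwise disjoint uniform slots, each with between $R/c_1$ and $R$ elements, that satisfy (S1)–(S3). Here $c_1$ is an absolute constant that does not depend on $c_0$.*

*(S1) If $z\in G_v$ and $y\in G_\varepsilon\setminus G_v$, then $\sigma(y,z)\le\sigma(q_v,z)$.*

*(S2) If $e\in E_v$ and $z\in G_v\setminus E_v$, then $e\to_{q_v}z$.*

*(S3) Let $w$ be a child of $v$ with sibling $w'$, and let $Z$ be one of $E_v,X_v,Y_v,E_{w'}$. Then $X_w$ or $Y_w$ shields $B_w$ from $Z$.*

*Moreover, one of the following alternatives holds.*

*(A) If $e\in E_v$ and $x\in G_v\setminus E_v$, then $x\to_{q_v}e$.*

*(B) There are distinct $p,p'\in W\setminus G_\varepsilon$, and (B1)–(B4) hold.*

- *(B1) Let $w$ be a child of $v$, and let $e\in E_w$. Then $\sigma(x,e)\le\sigma(q_v,e)$ for all $x\in G_w\setminus E_w$ and, if $w=v0$, also for all $x\in G_{v1}$.*
- *(B2) The words $p$ and $p'$ order $G_\varepsilon$ alike, and $\sigma(x,p)=0$ iff $\sigma(x,p')=0$ for all $x\in G_\varepsilon$.*
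- *(B3) All $e\in E_\varepsilon$ order $\{p,p'\}$ alike, and $\min\{\sigma(p,e),\sigma(p',e)\}>\sigma(x,e)$ for all $x\in G_\varepsilon\setminus E_\varepsilon$.*
- *(B4) The inequality in (S1) also holds for $y\in\{p,p'\}$.*

*Proof.* Let $C$ be a large absolute integer constant, specified below, and set $N_1=(k\kappa)^{300CR(h+2)}$. We distinguish two cases.

*Case 1.* For every $q\in W$, every set of $N_1$ words from $W\setminus\{q\}$ contains $x,z$ with $x\to_qz$ and $z\to_qx$.

We then set $m=N_1$ and write $x\Rightarrow_qz$ if both $x\to_qz$ and $z\to_qx$. This case will yield (A).

*Case 2.* There are $q^*\in W$ and a set $Z^*\subseteq W\setminus\{q^*\}$ of $N_1$ words such that no $x,z\in Z^*$ satisfy both $x\to_{q^*}z$ and $z\to_{q^*}x$.

We then set $m=\kappa$, let $\Rightarrow_q$ mean $\to_q$, and carry out the whole construction inside $Z^*$. This case will yield (B).

In either case, any $m$ words of $W\setminus\{q\}$ span an arc of $\Rightarrow_q$. For a large set $Z\subseteq W\setminus\{q\}$ we may therefore perform the following operation, called **opening** $(q,Z)$. By Proposition 1(b), at least half of the words of $Z$ have at least $|Z|/(8m)$ successors in $Z$ under $\Rightarrow_q$. Among them, keep those with the most frequent profile, and apply Proposition 1(c) to their sets of successors. We obtain a uniform slot $E\subseteq Z$ of $R$ words and a set $\Pi\subseteq Z\setminus E$ such that
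$$|\Pi|\ge(16m)^{-R}|Z|\qquad\text{and}\qquad e\Rightarrow_qz\ \text{ for all }e\in E,\ z\in\Pi.$$

Set $\rho=(256\kappa^2)^{-R}$ and $\eta=\rho/(30Rk)$. Lemma 6 is always applied with this $\eta$. Since $\eta(4R+1)<1$, it then excludes *every* word of a set $A$ with at most $4R+1$ elements.

The procedure $\mathrm{BUILD}(v,\Pi)$ below is called after $q_v$ and $E_v$ have been chosen, with a set $\Pi$ of common $\Rightarrow_{q_v}$-successors of $E_v$. It creates the rest of $G_v$ inside $\Pi$.

**Step 1.** Apply Lemma 7 to $\Pi$ and the following four slots: the three slots of the parent of $v$ and the $E$-slot of the sibling of $v$. For the root, use no slots. Replace these slots by the subsets obtained. Choose a uniform slot $X_v\subseteq\Pi^-$ and then a uniform slot $Y_v\subseteq\Pi^+$, each of $R$ words. If $v$ is a leaf, stop. Otherwise, replace $\Pi$ by $\Pi^\circ$ and set $K=\{q_v\}\cup E_v\cup X_v\cup Y_v$.

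**Step 2.** Choose $A_0\subseteq\Pi$ of size $\lfloor|\Pi|/(16\kappa)\rfloor$, and set $A_1=\Pi\setminus A_0$. In Case 2, use Proposition 1(b) to choose $A_0$ among the words with at least $|\Pi|/(8\kappa)$ successors in $\Pi$ under $\to_{q^*}$. Each word of $A_0$ then has at least $|A_1|/(16\kappa)$ such successors in $A_1$.

Apply Lemma 6 to $A_0$, with $A_1$ and $K$ as the two outside sets. Call the results $q_{v0}$ and $Z_0$. Open $(q_{v0},Z_0)$ to obtain $E_{v0}$ and $\Pi_0$. In Case 1, set $A_1'=A_1$.

In Case 2, modify this opening by applying Proposition 1(c) in $\Omega=Z_0\times A_1$. To each candidate word assign the product of its set of $\to_{q_{v0}}$-successors in $Z_0$ and its set of $\to_{q^*}$-successors in $A_1$. These products have density at least $1/(128\kappa^2)$. The resulting intersection is a product $\Pi_0\times A_1'$ with $|\Pi_0|\ge\rho|Z_0|$ and $|A_1'|\ge\rho|A_1|$. In particular, in Case 2,
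$$e\to_{q^*}x\quad\text{for all }e\in E_{v0},\ x\in A_1'. \tag{2}$$

**Step 3.** Say that $y$ *disturbs* $z\in Z_0$ if $\sigma(y,z)\ge\sigma(q_{v0},z)$. Every $z\in Z_0$ is disturbed by less than a fraction $\eta/\rho$ of $A_1'$. Delete from $A_1'$ all words that disturb a word of $E_{v0}$. Also delete all words that disturb more than a fraction $4\eta/\rho$ of $\Pi_0$. These deletions remove fractions of at most $R\eta/\rho\le1/4$ and $1/4$, respectively.

Apply Lemma 6 to the remaining set, with $\Pi_0$ and $K\cup E_{v0}$ as the outside sets. Call the results $q_{v1}$ and $Z_1$. Open $(q_{v1},Z_1)$ to obtain $E_{v1}$ and $\Pi_1$.

**Step 4.** Call $\mathrm{BUILD}(v1,\Pi_1)$. Then delete from $\Pi_0$ every word that is disturbed by a word of $G_{v1}$. Also delete every $y$ such that $\sigma(y,z)\ge\sigma(q_{v1},z)$ for some $z\in G_{v1}$. As $|G_{v1}|\le3Rk$, the deleted fraction is at most $3Rk(4\eta/\rho+\eta)\le1/2$. Call $\mathrm{BUILD}(v0,\Pi_0)$.

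Apart from its recursive calls, BUILD performs a bounded number of operations. Each is applicable as soon as its input set has $(km)^{O(R)}$ elements, and each shrinks that set by a factor of at most $(km)^{O(R)}$. The constants here do not depend on $m$. Choose $C$ so large that $\Lambda=(km)^{CR}$ has the following property: if $|\Pi|\ge\Lambda$, then all these operations can be performed, and both recursive calls receive at least $|\Pi|/\Lambda$ words. We also let $\Lambda$ cover the corresponding losses at the root. Thus it suffices to call BUILD at the root with at least $\Lambda^{h+1}$ words.

*The root in Case 1.* Choose any $q_\varepsilon\in W$ and open $(q_\varepsilon,W\setminus\{q_\varepsilon\})$. We have $\log N_1=O(Rh^2)$, and hence
$$\log\Lambda^{h+2}=O(R^2h^3)=O(h^3\log^2n).$$
By (1), $|W|-1\ge\Lambda^{h+2}$, so enough words remain.

*The root in Case 2.* Here $N_1=\Lambda^{300(h+2)}$. By Proposition 1(b) and (c), some five words of $Z^*$ have at least $(16\kappa)^{-5}N_1$ common $\to_{q^*}$-successors in $Z^*$. Keep a constant fraction of these successors so that they all order the five words alike and so that, for each of the five words $p$, the function $\sigma(\cdot,p)$ is either always zero or never zero on them.

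List the kept words in any order and apply the second part of Proposition 1(d) five times. We obtain a sequence $D$ of at least $(N_1/\Lambda)^{1/243}\ge\Lambda^{h+2}$ words. Along it, each of the five functions $\sigma(\cdot,p)$ is of one of four types: zero, a positive constant, positive and strictly increasing, or positive and strictly decreasing. Let $p,p'$ be two words of the same type. Apply Lemma 6 to $D$ with $A=A'=\{p,p'\}$, obtaining $q_\varepsilon$ and $Z$, and open $(q_\varepsilon,Z)$. Again at least $\Lambda^{h+1}$ words remain.

It remains to verify the assertions. The slots are disjoint and uniform by construction. Each is created with $R$ words and is shrunk by Lemma 7 at most three times, which gives $c_1$. The openings ensure (S2) and, in Case 1, also (A). Step 1 ensures (S3).

Since $q_v\in K$, every child $w$ of $v$ satisfies
$$\sigma(q_w,z)>\sigma(q_v,z)\quad\text{for all }z\in G_w. \tag{3}$$
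We prove (S1), and (B4) in Case 2, by induction from the root. At the root, (S1) is vacuous, and (B4) holds by the choice of $q_\varepsilon$. Now let $w$ be a child of $v$. Words $y$ outside $G_v$ are handled by (3) and the induction hypothesis. Words in the slots of $v$ belong to $K$. It remains to consider words in the sibling's subtree.

- For $w=v0$, no word of $G_{v1}$ disturbs a word of $E_{v0}$ by Step 3, or any other word of $G_{v0}$ by Step 4.
- For $w=v1$, the words of $E_{v0}$ were excluded in Step 3, and the other words of $G_{v0}$ in Step 4.

Finally, consider Case 2. Property (B2) and the first part of (B3) hold by the choice of $D$. For $z\in G_v$, (B4) and the choice of $p$ give
$$\sigma(q_v,z)\ge\sigma(p,z)>\sigma(q^*,z). \tag{4}$$
Let $w$ be any node and $e\in E_w$. Let $x\in G_w\setminus E_w$, or let $w=v0$ and $x\in G_{v1}$. Then $e\to_{q^*}x$, by (S2) and (4) in the first situation and by (2) in the second. Both words lie in $Z^*$, so $x\to_{q^*}e$ fails, that is, $\sigma(x,e)\le\sigma(q^*,e)$. Together with (4), this proves (B1). For $w=\varepsilon$ it proves the second part of (B3), because $p\to_{q^*}e$ and $p'\to_{q^*}e$. $\square$

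The tree does not depend on the position $i$. Next we extract from its slots pairs with different labels.

**Lemma 9.** *One can declare, for each slot, at most $n/(48(h+1))$ positions to be **bad** such that the following holds for every $i$. In each slot for which $i$ is not bad one can choose two words, its **twins**, which differ at position $i$ and order alike the set of all twins chosen in adjacent slots.*

*Proof.* We first shrink the slots. Consider a slot $Z$, an adjacent slot $A$ created before $Z$, and an adjacent slot $B$ created after $Z$. Since $Z$ is uniform, all its words order $A$ alike. Let $a_0$ be a median of $A$ in this common order. Since $B$ is uniform, for each $z\in Z$ the sign of $\sigma(b,z)-\sigma(a_0,z)$ does not depend on $b\in B$.

Keep at least a third of $Z$ on which this sign is constant. If the sign is positive, keep the words of $A$ that are not above $a_0$. If it is negative, keep those that are not below $a_0$. If it is zero, keep all of $A$. In each case at least half of $A$ remains. Moreover, for all $a\in A$ and $b\in B$, all remaining $z\in Z$ now order $\{a,b\}$ alike.

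Do this for every such triple. Each slot occurs in a bounded number of triples. So every slot retains at least $R/c_2$ words, where $c_2$ is absolute and does not depend on $c_0$.

Let $Q$ be a set of at most 28 words from the slots adjacent to $Z$. Partition $Z$ according to how its words order $Q$, and fix a largest class $Z_Q$. The number of classes is bounded by an absolute constant $c_3$. We now fix $c_0\ge c_2c_3$, so that $|Z_Q|\ge t$.

Call $i$ bad for $Z$ if, for some $Q$, all words of $Z_Q$ agree at position $i$. By (W2), the number of bad positions is at most
$$(14R+1)^{28}\gamma n=O\!\left(\frac n{h\log^2n}\right)\le\frac n{48(h+1)}.$$

Given $i$, go through the slots in the reverse order of their creation. When a slot $Z$ is reached, let $Q$ be the set of twins already chosen in adjacent slots. If $i$ is not bad for $Z$, choose two words of $Z_Q$ that differ at position $i$.

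These two words agree on comparisons within $Q$ by the definition of $Z_Q$. They agree on comparisons among words of earlier adjacent slots because $Z$ is uniform. They agree on the mixed comparisons because of the shrinking above. $\square$

We can now complete the argument.

*Proof of Theorem 3.* Call a node **alive** for $i$ if $i$ is not bad for any slot of this node or of its ancestors. A leaf depends on $3(h+1)$ slots, so it fails to be alive for at most $n/16$ positions.

Under alternative (A), let $I$ be the set of all positions. Under (B), let $I$ be the set of positions at which $p$ and $p'$ differ. By (W1), $|I|\ge n/4$. Hence there is an $i\in I$ for which at least $3k/4$ of the $k$ leaves are alive. Fix this $i$.

Let $S$ consist of the twins of all slots of alive nodes and, under (B), of $p$ and $p'$. By (H), there is an $i$-consistent $F\subseteq S$ with $|F|\le k$. Since $S$ contains positive words, $F\ne\emptyset$. Call a set **hit** if it meets $F$. We show that every slot of every alive node is hit. This gives $|F|\ge 3\cdot3k/4>k$, the desired contradiction.

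**Claim.** Let $v$ be alive. Let $Z$ be a slot of $v$ or the $E$-slot of an alive child of $v$, and let $z,z'$ be its twins. Suppose that some $u\in F$ satisfies $u\to_{q_v}z$ and $u\to_{q_v}z'$. Suppose further that every alive child $w$ of $v$ satisfies one of the following conditions:

- ($\alpha$) $Z\ne E_w$, and both $X_w$ and $Y_w$ are hit;
- ($\beta$) no $x\in F\cap B_w$ satisfies $x\to_{q_v}z$ or $x\to_{q_v}z'$.

Then $Z$ is hit.

Suppose it is not. Because of $u$, the nearest cases of $z$ have similarity greater than $\sigma(q_v,z)\ge0$, and likewise for $z'$. By (S1), and by (B4) where it applies, these nearest cases lie in $G_v$. They do not lie in $B_w$ if $w$ satisfies ($\beta$).

If $w$ satisfies ($\alpha$), then by (S3) a hit slot of $w$ shields $B_w$ from $Z$. If it does so by strict inequality, then again no nearest case lies in $B_w$. Otherwise, call $B_w$ tied.

Let $U$ consist of the words of $S\setminus Z$ that lie in a slot of $v$, in a slot of a child of $v$, or in a tied set $B_w$. All nearest cases of $z$ and of $z'$ lie in $U$. The slots just mentioned, other than $Z$, are adjacent to $Z$. For each of $z$ and $z'$, every word of a tied $B_w$ has the same similarity as the twins of its shield. By Lemma 9, $z$ and $z'$ therefore order $U$ alike.

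So $z$ and $z'$ have the same nearest cases, with similarity greater than $0$. They are thus both accepted or both rejected. But $z_i\ne z_i'$, and the claim follows.

*Case 1.* Alternative (A) holds.

We show, by induction from the leaves, that if $v$ is alive and $G_v$ is hit, then all slots of alive nodes in the subtree of $v$ are hit.

An alive child $w$ for which $G_w$ is not hit satisfies ($\beta$). If $G_w$ is hit, then so are $X_w$ and $Y_w$, by the induction hypothesis.

Take $u\in F\cap G_v$. Either $u\in E_v$, or (A) and the claim show that $E_v$ is hit. So we may assume $u\in F\cap E_v$. By (S2) and the claim, $X_v$ and $Y_v$ are hit.

Suppose that $G_w$ is not hit for some alive child $w$. Apply the claim to $Z=E_w$ with the same $u$. Here $w$ satisfies ($\beta$), and its sibling, if alive, satisfies ($\alpha$) or ($\beta$). So $E_w$ is hit, a contradiction. Hence $G_w$ is hit for every alive child $w$, and the induction hypothesis completes the step.

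Since $\emptyset\ne F\subseteq G_\varepsilon$, the assertion applies to the root.

*Case 2.* Alternative (B) holds.

If $F\subseteq G_\varepsilon$, then $p$ and $p'$ are classified alike by (B2), although $p_i\ne p_i'$. So $\{p,p'\}$ is hit. If $E_\varepsilon$ were not hit, then by (B3) its twins would have the same nearest cases, all in $\{p,p'\}$ and with similarity greater than $0$. So $E_\varepsilon$ is hit.

We show, again by induction from the leaves, that if $v$ is alive and $E_v$ is hit, then all slots of alive nodes in the subtree of $v$ are hit. Take $u\in F\cap E_v$. By (S2), it can serve in each of the following applications of the claim.

If $v0$ is alive, apply the claim to $Z=E_{v0}$. By (B1), every alive child satisfies ($\beta$). So $E_{v0}$ is hit, and the induction hypothesis applies to $v0$.

If $v1$ is alive, next apply the claim to $Z=E_{v1}$. The child $v1$ satisfies ($\beta$) by (B1), and $v0$, if alive, now satisfies ($\alpha$). So $E_{v1}$ is hit, and the induction hypothesis applies to $v1$.

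Finally, apply the claim to $X_v$ and to $Y_v$. Every alive child now satisfies ($\alpha$), so both slots are hit.

In both cases every slot of every alive node is hit. Hence (H) is false, and the theorem follows. $\square$

# 5 Case-Based Learning with a Fixed Similarity Measure

Theorem 3 holds for every measure, so it does not depend on how the attributes are encoded in strings. It therefore transfers to any class with many independent languages.

**Theorem 10.** *Let $L_1,\dots,L_n$ be independent languages with $n\ge n_0$, and let $\sigma$ be any similarity measure on $\Sigma^*$. Then there are an index $i$ and a finite set $S\subseteq\Sigma^*$ with the following properties.*

*(1) No case base of at most $f(n)$ strings from $S$, labeled according to $L_i$, classifies all of $S$ correctly.*

*(2) Every CBL that learns $L_i$ with respect to $\{\sigma\}$ makes at least $f(n)$ prediction errors on some informant for $L_i$.*

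*Proof.* Fix strings $s(z)$ as in Definition 3. They are pairwise distinct. Apply Theorem 3 to the measure $(x,z)\mapsto\sigma(s(x),s(z))$ on $\{0,1\}^n$, and let $S$ be the image of the resulting set. This proves (1).

For (2), start with any example from $S$. As long as at most $f(n)$ examples have been presented, all from $S$, the current hypothesis misclassifies some string of $S$ by (1). Present this string next, with its correct label. After $f(n)$ errors, complete the sequence to an informant for $L_i$. $\square$

The hard language depends only on $\sigma$, so the bound holds even for a learner that is told the target. It also holds for learners that multiply the similarities of individual cases by weights from $\{0,1\}$, because a case of weight $0$ can be deleted without changing the language represented. In particular, it covers the learners constructed in Theorems 5 and 9 of [GJLS97].

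Combining Theorems 1, 2, and 10, we obtain the following comparison.

**Corollary 11.** *In the worst case over classes of $n$ recursive languages, the best fixed similarity measure and the best CBL incur $2^{n^{\Theta(1)}}$ prediction errors. More precisely, for $n\ge n_0$ this number lies between $f(n)$ and $2^n+n$. If the measure may be learned, $1+\log n$ errors suffice.*

The lower bound applies to every class of Boolean functions of $n$ variables that contains the single variables. Thus no fixed measure allows monomials, decision lists, or threshold functions to be learned with polynomially many prediction errors. Nor does any fixed measure guarantee that their samples have consistent subsets of polynomial size.

# 6 Application: The Cost of Learning CDLs

A **containment decision list** (CDL, cf. [SS92] and [GJLS97]) is a list $[(u_0,d_0),\dots,(u_r,d_r),(\varepsilon,d_{r+1})]$. It assigns to a string the label $d_j$ of the first pattern that occurs in it as a substring.

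Theorem 13 of [GJLS97] shows that the substring measure does not allow CDLs to be learned by collecting and weighting cases, while their Corollary 11 shows that an artificial measure does. We now see that no fixed measure, natural or not, is efficient even for lists with a single pattern.

Let $\Sigma=\{a,b\}$, and let $\mathcal C_s$ be the class of languages accepted by the lists $[(u,1),(\varepsilon,0)]$ with $1\le|u|\le s$.

**Theorem 12.** *With the best fixed similarity measure and the best CBL, the worst-case number of prediction errors in learning $\mathcal C_s$ is $2^{2^{\Theta(s)}}$. If the measure may be learned, one case and $s+2$ prediction errors suffice.*

*Proof.* The class has fewer than $2^{s+1}$ members, so both upper bounds follow from Theorems 1 and 2.

For the lower bound, let $\ell=\lfloor(s-3)/2\rfloor$. For $d=d_1\cdots d_\ell\in\Sigma^\ell$, set
$$u_d=bb\,a\,d_1\,a\,d_2\,a\cdots a\,d_\ell\,a.$$
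These blocks all have length $2\ell+3\le s$. In a concatenation of blocks, the string $bb$ occurs only at the beginning of a block. Hence $u_d$ occurs in such a concatenation iff it is one of the blocks.

Concatenating an arbitrary set of blocks shows that the $n=2^\ell$ languages $\Sigma^*u_d\Sigma^*$ are independent. Theorem 10 gives at least $f(2^\ell)=2^{2^{s/8-o(s)}}$ prediction errors. $\square$

The examples used in this proof have length $O(n\log n)$. So the number of errors remains superpolynomial even if it is measured against the length of the examples as well as the size of the target.

Every language in $\mathcal C_s$ is accepted by a deterministic finite automaton with at most $s+1$ states. This gives one more consequence.

**Corollary 13.** *Let $\sigma$ be any similarity measure, and let $M$ be a CBL that learns the regular languages over $\{a,b\}$ with respect to $\{\sigma\}$. Then $M$ makes $2^{2^{\Omega(s)}}$ prediction errors in the worst case on targets with at most $s$ states.*

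# 7 Conclusions

For identification in the limit, learning the similarity measure and selecting cases are interchangeable. We have shown that their costs differ enormously. A learner that adapts its measure distinguishes $n$ languages with $1+\log n$ errors. A learner that only selects cases may need exponentially many errors in a power of $n$, however its measure was designed. The weakness of such learners in the presence of irrelevant attributes therefore lies in retrieval under a fixed measure, and coding tricks do not remove it.

Several questions remain open. The exponents of our lower and upper bounds are $n^{1/4-o(1)}$ and $n$, and we do not know which is closer to the truth. Our proof uses exact consistency, so it gives no bound on the sample size needed for approximate learning. It also does not cover voting among several cases, or arbitrary real weights on cases. Weights are known to improve condensing under a given metric (cf. [GSW23]). It would be interesting to know whether some fixed measure, combined with one tunable weight per case, learns a single attribute with polynomially many errors.
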